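# Two Draws per Scenario: Minimax Tail-Faithful Generation under a Finite Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk simulator returns $N$ equally weighted scenarios and is judged by how well they reproduce the worst $\alpha$ fraction of the outcomes of $J$ strategies. Current benchmarks compare it with $N$ independent draws from the true law, whose squared relative error has order $1/(\alpha N)$. We determine the best possible error. For every atomless target law, $J\ge3$ and $\alpha N\ge1$, its worst case over strategies has order
$$\frac{J\log(1+\alpha N/J)}{(\alpha N)^2}.$$
This rate is attained by drawing two independent paths per scenario and keeping one. Each retained path has exactly the target law, one rule serves every $\alpha$, and every sample average has at most a constant times its Monte Carlo variance. The same argument turns determinant bounds for any function class into sampling guarantees from $(1+\eta)N$ draws, where classical transference needs up to $N^2$. A variant corrects a misspecified pretrained model at inference time with one convex programme.

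## 1 Introduction

Generative models for risk management are used through finite scenario sets. At tail level $\alpha$, a set of $N$ paths contains only about $\alpha N$ adverse outcomes for each strategy, so sampling error is substantial even when the model is correct. The benchmarks of Cont et al. [2025] and Zhao et al. [2026] measure progress against an oracle that makes $N$ independent draws from the true law.

TailDiff [Zhao et al., 2026] couples the paths in a batch, steering a pretrained diffusion model so that the projected tail laws of the batch approach given reference laws. Its authors show that the population objective identifies the tail law, and leave convergence of the sampler open. They also note that independent sampling is not a lower bound for their coverage test. This raises a basic question: once paths may interact, how accurate can $N$ scenarios be, and what does that accuracy cost in model evaluations and in distortion of the law?

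We answer this question in three parts.

- **Minimax rate:** We find the optimal error up to universal constants, jointly in $N$, $J$ and $\alpha$. The lower bound holds for every scenario set, however it is produced.
- **Linear cost without distortion:** For any fixed $\eta>0$, the optimum is reached by offering a replacement for a random $\eta$ fraction of an independent batch. Every scenario keeps the exact target law. The result extends to arbitrary function classes and bounded kernels.
- **Inference-time correction:** A training-free sampler converges to the reference tail laws whenever a bounded reweighting of the backbone has those tails. The strategies may be nonlinear or discontinuous.

## 2 Related Work

### 2.1 Tail-Aware Scenario Generation

Tail-GAN [Cont et al., 2025] trains on a joint score for Value-at-Risk (VaR) and Expected Shortfall, while TailDiff guides with a score for the whole tail law. Fairbrother et al. [2022] concentrate scenarios in the region that determines a tail risk measure. These works do not give the optimal error of a finite scenario set.

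Latin hypercube sampling [McKay et al., 1979] stratifies independent coordinates, keeps exact marginals, and barely increases any variance [Owen, 1997]. Packham and Schmidt [2010] extend it to dependent coordinates at the price of a finite-sample bias. Our rule has analogous properties for arbitrary dependent statistics, and our lower bound shows how much stratification must then be lost.

### 2.2 Transference and Thinning

Discrepancy methods select a small subset that imitates a large sample [Lovász et al., 1986, Dwivedi and Mackey, 2024, Bansal and Jiang, 2025]. They need about $N^2$ draws to reach error near $1/N$. Hayakawa et al. [2022] study subsampling with unequal positive weights.

The closest results use a linear number of draws. For the uniform law on a cube, Dwivedi et al. [2019] and Ezeunala et al. [2026] thin $(1+\eta)N$ draws to polylogarithmic star discrepancy. The latter also obtain refined integration guarantees. Smirnov and Vershynin [2025] treat a two-sample version. These algorithms are online and control a supremum over boxes. Our rule is offline and controls variances. In return, it applies to every law and every function class, and it has no excess logarithmic factor for the tail problem.

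### 2.3 Discrepancy of Permutations

The threshold events of $J$ strategies are the prefixes of $J$ orders. Newman et al. [2012] showed that three orders can have unbounded discrepancy. Franks [2018] records the root-mean-square upper bound $O(\sqrt{J\log n})$ for $n$ given points and matches it for six orders. We need a lower bound that is sharp for every $J$. Our construction combines the Hadamard argument of Olson and Spencer [1978] with a Haar tree, a device also used by Kunisky [2023] and Li and Nikolov [2024].

## 3 The Finite-Budget Tail-Risk Problem

### 3.1 From Scenarios to Tail Error

Let $Q$ be a law on a standard Borel path space $\mathcal X$, and write $Qf=\int f\,dQ$. A *projection* is a measurable map $\Pi_j:\mathcal X\to\mathbb R$, such as the profit and loss of a strategy. Let $F_j$ be its distribution function under $Q$, and $\widehat F_j$ its empirical distribution function over scenarios $Z_1,\dots,Z_N$.

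The left-$\alpha$ tail law of $F$ is $F^\alpha=\min\{F,\alpha\}/\alpha$. We measure the squared relative tail error by
$$\mathcal E=\frac1J\sum_{j=1}^J\int\big(\widehat F_j^\alpha-F_j^\alpha\big)^2\,dF_j^\alpha .\tag{1}$$
This is the Cramér term in the excess score of Zhao et al. [2026, Theorem 1], integrated against the tail law to remove units. Throughout,
$$\Lambda(x)=J\log(1+x/J),\qquad \mathbb D=\{1,2,4,\dots\},$$
and $c,C$ are positive universal constants whose values may change.

### 3.2 Why Thinning Alone Is Not Enough

A subset that imitates a pool of $M$ draws inherits the pool's sampling error, of order $M^{-1/2}$. When $M$ is proportional to $N$, selection must cancel that error. It can do so only with weights between zero and one, and only on paths that were actually drawn. The main step of our analysis shows that such weights suffice, without any regularity of $Q$ or of the projections.

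## 4 Tail-Guided Selection

### 4.1 Candidates and Selection Rules

Fix $\eta\in(0,1]$. Independently for $i=1,\dots,N$, draw $X_i\sim Q$. With probability $\eta$, draw an independent alternative $X_i'\sim Q$, and otherwise set $X_i'=X_i$. This uses $(1+\eta)N$ draws on average, and exactly two per scenario when $\eta=1$.

A *selection rule* sees all candidates and chooses $Z_i\in\{X_i,X_i'\}$, possibly at random. It may depend on $Q$. It is *exact* if every $Z_i$ has law $Q$. For a scalar or vector-valued function $f$, its total error is
$$D(f)=\sum_{i=1}^N\big(f(Z_i)-Qf\big).$$

### 4.2 Selection from a Pretrained Backbone

In the correction problem we can sample only a backbone $P$, and $F_1,\dots,F_J$ are given reference distribution functions. Let $\omega=J^{-1}\sum_j\delta_j\otimes F_j^\alpha$, and define elements of $L^2(\omega)$ by
$$\varphi(x)(j,y)=\mathbf 1\{\Pi_j(x)\le y\},\qquad \mu(j,y)=F_j(y).\tag{2}$$

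**Algorithm 1** (Tail-guided selection). The inputs are $P$, the projections, the reference laws, $N$, and a parameter $\kappa\ge1$.

1. Draw $X_1,\dots,X_M$ independently from $P$, where $M=\lceil4\kappa N\rceil$.
2. Minimise $\|\sum_iw_i\varphi(X_i)-N\mu\|^2$ over $w\in[0,1]^M$ with $\sum_iw_i=N$.
3. Round $w$ to $z\in\{0,1\}^M$ by the random walk of Lemma 3.
4. Return the $N$ paths with $z_i=1$.

Step 2 is a convex quadratic programme, and Step 3 takes at most $M$ eigendecompositions. The returned paths are unmodified backbone samples.

## 5 Theoretical Analysis

We first give the minimax rate, then the general selection theorem behind its upper bound, and finally the guarantee for Algorithm 1. Appendix A contains the proofs.

**The finite-budget frontier.**

**Theorem 1** (Minimax tail error). *Let $Q$ be atomless, $J\ge3$, $\alpha\in(0,1)$ and $\alpha N\ge1$.*

*(a) For any projections with continuous distribution functions, there is an exact selection rule with $\eta=1$, not depending on $\alpha$, such that*
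$$\mathbb E\,\mathcal E\le C\,\frac{\Lambda(\alpha N)}{(\alpha N)^2}.$$

*(b) There are projections, each uniform on $[0,1]$ under $Q$, such that every choice of $Z_1,\dots,Z_N\in\mathcal X$ satisfies*
$$\mathcal E\ge c\,\frac{\Lambda(\alpha N)}{(\alpha N)^2}.$$

Interpretation: Independent sampling has the optimal order exactly when $\alpha N=O(J)$. Once the tail holds more scenarios than there are strategies, the squared error can be reduced by a factor of order $(\alpha N/J)/\log(1+\alpha N/J)$. In the worst case, unlimited draws and computation improve on two draws per scenario by only a constant.

The restriction $J\ge3$ is necessary. For two projections, split each range into $N$ equiprobable intervals. The matrix of joint cell probabilities, multiplied by $N$, is doubly stochastic. Birkhoff's theorem then gives one scenario in every row and column, so $\mathcal E\le(\alpha N)^{-2}$.

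**Selection for general function classes.** For a class $\mathcal F$ of functions and a map $\phi$ into a Hilbert space, define
$$\Delta_r(\mathcal F)=\sup_{f_a\in\mathcal F,\ x_b\in\mathcal X}\big|\det(f_a(x_b))_{a,b\le r}\big|^{1/r},\qquad d_r(\phi)=\inf_{\dim V\le r}\ \sup_x\operatorname{dist}(\phi(x),V),$$
where $V$ ranges over linear subspaces.

**Theorem 2** (Exact selection from $(1+\eta)N$ draws). *Fix any law $Q$, $N\ge1$ and $\eta\in(0,1]$. Fix projections $\Pi_1,\dots,\Pi_J$, a class $\mathcal F$ of square-integrable functions, and a bounded measurable map $\phi$ into a separable Hilbert space. Put $C_\eta=C\eta^{-6}$. One exact selection rule satisfies all of the following:*

*(i) $\mathbb E D(f)^2\le C_\eta N\operatorname{Var}_Qf$ for every $f\in L^2(Q)$;*

*(ii) $\mathbb E D(\mathbf 1\{\Pi_j\le y\})^2\le C_\eta\Lambda(NF_j(y))$ for every $j$ and $y$;*

*(iii) $\mathbb E D(f)^2\le C_\eta\sum_{r\in\mathbb D,\,r\le N}\Delta_r(\mathcal F)^2$ for every $f\in\mathcal F$;*

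*(iv) $\mathbb E\|D(\phi)\|^2\le C_\eta\sum_{r=0}^Nd_r(\phi)^2$.*

Interpretation: Exactness and (i) express bulk preservation. Every sample average is unbiased and has at most a constant times its Monte Carlo variance, including averages not anticipated when the rule was chosen. The other bounds have the following consequences for fixed $\eta$.

- *Coverage.* Let $F_j$ be continuous and let $\widehat v_j$ be the empirical VaR. For $0<t<1$, Chebyshev's inequality at the quantiles of levels $(1\pm t)\alpha$ gives
$$\mathbb P\big(|F_j(\widehat v_j)-\alpha|>t\alpha\big)\le 3C_\eta\Lambda(\alpha N)/(t\alpha N)^2.$$
Hence $F_j(\widehat v_j)-\alpha=o_P(N^{-1/2})$ for fixed $J$ and $\alpha$. The threshold noise that inflates the coverage test in Zhao et al. [2026, Appendix D.5] vanishes asymptotically.
- *Held-out portfolios.* The quantity $\Delta_r$ is at most twice the largest discrepancy of a set of at most $r$ points [Lovász et al., 1986]. For halfspaces in $\mathbb R^d$, $d\ge2$, that discrepancy is $O_d(r^{1/2-1/(2d)})$ [Matoušek, 1995]. Every threshold count of every static portfolio on $d$ assets therefore has variance $O_d(N^{1-1/d})$. This exponent is optimal [Alexander, 1990].
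- *Kernels.* For a Gaussian kernel on a bounded subset of $\mathbb R^d$, Taylor truncation shows that $d_r$ decays faster than any power. The root-mean-square maximum mean discrepancy is therefore $O(1/N)$, with no logarithmic factor.

The classical volume argument gives a converse to (iii).

**Proposition 1** (Converse). *Suppose all functions in $\mathcal F$ vanish at some point $x_0$. For $r\le N$ and $0\le\Delta<\Delta_r(\mathcal F)$, there is a law $Q$ such that any $N$ random scenarios in its support satisfy $\sup_{f\in\mathcal F}\mathbb E D(f)^2\ge\Delta^2/(2\pi e)$.*

For such classes, (iii) is optimal over laws up to a factor $O(\log 2N)$. It is optimal up to a constant whenever the dyadic sum is comparable to its largest term. Theorem 1(b) shows that the sum cannot in general be replaced by that term.

**Correction of a misspecified backbone.** Let $v_j$ be the $\alpha$-quantile of the reference law $F_j$, which may be empirical. With the notation of (2), set
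$$\varepsilon_\kappa=\inf_{Q\le\kappa P}\frac{\|Q\varphi-\mu\|}{\alpha},\qquad \bar\alpha=\max\Big\{\alpha,\ \frac1J\sum_jP(\Pi_j\le v_j)\Big\},$$
where the infimum is over probability laws.

**Theorem 3** (Convergence to the reference tails). *For any backbone, projections and reference laws, and for $\alpha N\ge1$, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E\le2\varepsilon_\kappa^2+C\,\frac{\Lambda(\bar\alpha M)}{(\alpha N)^2}.$$

Interpretation: If some reweighting of the backbone by a factor at most $\kappa$ has the reference tails, then $\varepsilon_\kappa=0$ for continuous references. The algorithm does not need to know that reweighting. For bounded $\kappa$ and $\bar\alpha/\alpha$, it attains the rate of Theorem 1. The factor $\kappa$ in the number of draws is unavoidable for selection methods: a backbone with tail mass $\alpha/\kappa$ needs about $\kappa N$ draws to produce $\alpha N$ tail paths.

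## 6 Discussion

Batch interaction can make a scenario set much more accurate than independent sampling while leaving the law of each scenario unchanged. The attainable gain depends on the ratio $\alpha N/J$, and a constant sampling overhead realises it.

**Limitations and future work.** The simultaneous exact rule of Theorem 2 is obtained by compactness, and we do not claim that it is efficiently computable. Algorithm 1 is efficient but need not be exact. It is also a different sampler from TailDiff, so convergence of TailDiff's gradient updates is not settled here. Our bounds concern simulation error relative to a given target, and error in estimating that target must be added. The constants are not optimised, and we report no experiments. Finally, the projections in Theorem 1(b) are discontinuous, and regular instances may allow a better rate.

## A Theoretical Results and Proofs

One spectral quantity controls the whole upper bound. We estimate it in A.1, show that it bounds the cost of rounding in A.2, and show that it bounds the cost of cancelling sampling noise in A.3 and A.4. The theorems follow in A.5–A.7.

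### A.1 Notation and Preliminary Identities

All Hilbert spaces are real and separable. For a list $\Phi=(\phi_1,\dots,\phi_M)$ of vectors, write $\Phi u=\sum_iu_i\phi_i$. Let $K_S$ be the Gram matrix of the sublist indexed by $S$, and let $K$ be the full Gram matrix. Eigenvalues $\lambda_r$ are listed in decreasing order and padded with zeros. Define
$$b_r=\max_{S\ne\emptyset}\frac{r^2\lambda_r(K_S)}{|S|},\qquad \mathcal C(\Phi)=\sum_{r\in\mathbb D}b_r.$$
Only sets with $|S|\ge r$ contribute to $b_r$. These are the eigenvalue quantities of Larsen [2019], which we sum over scales. For a square-integrable map $\phi$, put
$$\mathcal C_N(\phi)=\mathbb E\,\mathcal C(\phi(X_1),\dots,\phi(X_N)),$$
where the $X_i$ are independent with law $Q$.

**Lemma 1.** *We have $b_r\le r\max_i\|\phi_i\|^2$ and $\mathcal C(\Phi)\le2\operatorname{tr}K$. If three lists have Gram matrices with $K\preceq K'+K''$, then $\mathcal C(\Phi)\le5\mathcal C(\Phi')+5\mathcal C(\Phi'')$.*

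*Proof.* The first bound follows from $r\lambda_r(K_S)\le\operatorname{tr}K_S$. Interlacing gives $b_r\le r\lambda_r(K)$, and $\sum_{r\in\mathbb D}r\lambda_r(K)\le2\operatorname{tr}K$. For the last claim, Weyl's inequality gives $b_1\le b_1'+b_1''$ and $b_{2r}\le4(b_r'+b_r'')$. ∎

The Gram matrix of a difference of lists is at most $2K+2K'$. Therefore
$$\mathcal C(\Phi'-\Phi)\le10\,\mathcal C(\Phi)+10\,\mathcal C(\Phi').\tag{3}$$

**Lemma 2.** *Let $\omega$ be a finite measure of mass $|\omega|$, indexing functions $f_t$, and let $\phi_\omega(x)=(f_t(x))_t\in L^2(\omega)$.*

*(a) For every square-integrable $\phi$, $\mathcal C_N(\phi)\le2N\,Q\|\phi\|^2$.*

*(b) If $t=(j,y)$ and $f_t=\mathbf 1\{\Pi_j\le y\}$, then $\mathcal C_N(\phi_\omega)\le CJ\int\log(e+N\,Qf_t/J)\,d\omega(t)$.*

*(c) If $\omega$ is finitely supported and every $f_t\in\mathcal F$, then $\mathcal C_N(\phi_\omega)\le e^2|\omega|\sum_{r\in\mathbb D,\,r\le N}\Delta_r(\mathcal F)^2$.*

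*(d) For every bounded $\phi$, $\mathcal C_N(\phi)\le8\sum_{r=0}^Nd_r(\phi)^2$.*

*Proof.* Part (a) follows from Lemma 1. For the rest, fix the sample and an index set $S$ of size $m\ge r$.

The $r$th elementary symmetric function of the eigenvalues is at least $\lambda_r^r$. For $\phi_\omega$, the Cauchy–Binet formula therefore gives
$$\lambda_r(K_S)^r\le\frac1{r!}\int\Gamma(t_1,\dots,t_r)\,d\omega^{\otimes r},\tag{4}$$
where $\Gamma$ is the Gram determinant of the $r$ rows $(f_{t_a}(X_i))_{i\in S}$.

For (c), Cauchy–Binet also gives $\Gamma\le\binom mr\Delta_r^{2r}$. Since $\binom mr\le(em/r)^r$ and $r!\ge(r/e)^r$, we obtain $b_r\le e^2|\omega|\Delta_r^2$.

For (b), let $n_t=\sum_{i\in S}f_t(X_i)$, and let $N_t$ be the same count over the whole sample. If some $n_{t_a}=0$, then $\Gamma=0$. Otherwise sort the rows belonging to each projection by threshold, and subtract from each its original predecessor. This preserves $\Gamma$. Row $a$ becomes an indicator with $g_a=n_{t_a}-n_a^-$ ones, where $n_a^-$ is the count of its predecessor, or zero if there is none.

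We have $g_a/\sqrt{n_{t_a}}\le2\big(\sqrt{n_{t_a}}-\sqrt{n_a^-}\big)$. Telescoping within each projection gives $\sum_ag_a/\sqrt{n_{t_a}}\le2J\sqrt m$. By Hadamard's inequality and the arithmetic–geometric mean inequality,
$$\Gamma\le\prod_ag_a\le\Big(\frac{2J\sqrt m}{r}\Big)^r\prod_a\sqrt{n_{t_a}}.$$
Substituting in (4) and using $n_t/m\le\min\{1,N_t/r\}$ gives
$$b_r\le2eJ\int\min\{1,\sqrt{N_t/r}\}\,d\omega(t).$$
Use this bound for $r\ge J$, and use $b_r\le r|\omega|$ for $r<J$. Summing over $\mathbb D$,
$$\mathcal C\le2J|\omega|+2eJ\int\big(5+\log_2(1+N_t/J)\big)\,d\omega(t).$$
Jensen's inequality and $\mathbb EN_t=N\,Qf_t$ prove (b).

For (d), the variational characterisation of eigenvalues gives $r\lambda_{2r}(K_S)\le\sum_{s>r}\lambda_s(K_S)\le md_r^2$. Hence $b_{2r}\le4rd_r^2$, while $b_1\le d_0^2$. Sum over $\mathbb D$, using that $d_r$ is non-increasing. ∎

### A.2 Rounding

The following walk is the cube method of Deville and Tillé [2004], with spectral directions as in Larsen [2019].

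**Lemma 3.** *For $w\in[0,1]^M$ there is a random $z\in\{0,1\}^M$ with $\mathbb Ez=w$ and $\mathbb E\|\Phi(z-w)\|^2\le\mathcal C(\Phi)$. If $\sum_iw_i$ is an integer, then $\sum_iz_i=\sum_iw_i$.*

*Proof.* If necessary, append a zero vector whose weight makes the sum an integer. This does not increase $\mathcal C$.

Let $S$ be the set of fractional coordinates. If it is nonempty, it has at least two elements, so there is $r\in\mathbb D$ with $r<|S|\le2r$. Choose a unit vector $h$ supported on $S$ and orthogonal to the all-ones vector and to the first $r-1$ eigenvectors of $K_S$. Then
$$\|\Phi h\|^2\le\lambda_r(K_S)\le2b_r/r.$$
Move to one of the two endpoints of the segment $\{w+th\}\cap[0,1]^M$, with probabilities chosen so that $\mathbb Et=0$. Repeat. Each step preserves the sum and makes at least one more coordinate integral.

A step lowers the conditional expectation of $\sum_iw_i(1-w_i)$ by $\mathbb Et^2$. This potential is at most $r/2$ when the steps with a given $r$ begin. The expected sum of $t^2$ over those steps is thus at most $r/2$. Martingale increments are orthogonal, so those steps contribute at most $b_r$ to $\mathbb E\|\Phi(z-w)\|^2$. ∎

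### A.3 Cancelling Noise with Bounded Coefficients

**Lemma 4.** *For $\tau\in(0,1)$ there is a symmetric matrix $A$ with $0\preceq A\preceq I$, $\max_iA_{ii}\le\tau$, and*
$$\|\Phi(I-A)\|_{\mathrm{HS}}^2\le C\tau^{-3}\mathcal C(\Phi),$$
*where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm.*

*Proof.* Assume $\Phi\ne0$. For an index set $S$ of size $m\ge1$, put
$$B_m=\sum_{r\in\mathbb D,\,r\le m}(r/m)^{1/2}b_r,\qquad \gamma=(22/\tau)^4B_m/m.$$
Group the eigenvalues of $K_S$ into the index ranges $[r,2r)$, $r\in\mathbb D$. Since $\log(1+x)\le4x^{1/4}$,
$$\log\det(I+K_S/\gamma)\le4m\sum_{r\in\mathbb D,\,r\le m}\Big(\frac rm\Big)^{1/2}\Big(\frac{b_r}{m\gamma}\Big)^{1/4}\le11m\Big(\frac{B_m}{m\gamma}\Big)^{1/4}=\frac{\tau m}2.\tag{5}$$
The second inequality is Hölder's, with $\sum(r/m)^{1/2}<3.5$.

For $T\subseteq S$, let $A_T=K_T(K_T+\gamma I)^{-1}$. Cramer's rule gives
$$1-(A_T)_{ii}=\frac{\det(I+K_{T\setminus\{i\}}/\gamma)}{\det(I+K_T/\gamma)}.$$
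Start from $T=S$, and delete an index with $(A_T)_{ii}>\tau$ for as long as one exists. Each deletion lowers the non-negative quantity $\log\det(I+K_T/\gamma)$ by at least $\tau$. By (5), at most $m/2$ indices are deleted. On the remaining set, every diagonal entry of $A_T$ is at most $\tau$, and
$$\|\Phi_T(I-A_T)\|_{\mathrm{HS}}^2=\gamma^2\operatorname{tr}\big(K_T(K_T+\gamma I)^{-2}\big)\le\gamma\operatorname{tr}A_T\le22^4\tau^{-3}B_m.$$

Apply this construction to the full index set, then to the deleted indices, and so on. Let $A$ be block diagonal with the resulting blocks $A_T$. The successive sizes $m$ fall by a factor of at least two, so the corresponding values $B_m$ sum to at most $3.5\,\mathcal C(\Phi)$. ∎

For a standard Gaussian vector $G$, the coordinates of $AG$ have small variance but are unbounded. We remove the excess by repeated truncation, in the spirit of Lyubarskii and Vershynin [2010]. The Gaussian Poincaré inequality takes the place of their uncertainty principle. It states that $\operatorname{Var}f(G)\le\mathbb E\|\nabla f(G)\|^2$ for smooth Lipschitz $f$.

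**Lemma 5.** *For $\beta\in(0,1]$ there is an odd continuous map $u:\mathbb R^M\to[-\beta,\beta]^M$ with*
$$\mathbb E\|\Phi(G-u(G))\|^2\le C\beta^{-6}\mathcal C(\Phi).$$

*Proof.* For $s\ge0$, put $\beta_s=2^{-s-1}\beta$ and $\tau_s=\beta_s^2/256$. Let $A_s$ be given by Lemma 4 for $\tau_s$. Starting from $\xi_0=G$, define
$$y_s=A_s\xi_s,\qquad u_s=\beta_s\tanh(y_s/\beta_s),\qquad \xi_{s+1}=y_s-u_s,$$
where $\tanh$ acts on each coordinate. The Jacobian of $\xi_{s+1}$ with respect to $G$ is $L_sA_s$ times that of $\xi_s$, where $L_s=\operatorname{diag}(\tanh^2(y_{s,i}/\beta_s))$. Thus every $\xi_s$ is a smooth, odd, 1-Lipschitz function of $G$, and in particular has mean zero.

We claim that $\operatorname{Cov}(\xi_s)\preceq256^{-s}I$. This holds for $s=0$. If it holds for $s$, then $\mathbb Ey_{s,i}^2\le256^{-s}(A_s^2)_{ii}\le256^{-s}\tau_s$. For any $a\in\mathbb R^M$, the Poincaré inequality and $\tanh^4x\le x^2$ give
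$$\operatorname{Var}\langle a,\xi_{s+1}\rangle\le\mathbb E\|L_sa\|^2\le\sum_ia_i^2\,\frac{\mathbb Ey_{s,i}^2}{\beta_s^2}\le256^{-s-1}\|a\|^2.$$
This proves the claim.

Set $u=\sum_su_s$. The series converges uniformly, and its coordinates are bounded by $\sum_s\beta_s=\beta$. Since $\xi_s-\xi_{s+1}=(I-A_s)\xi_s+u_s$ and $\xi_s\to0$ in $L^2$, we have $G-u=\sum_s(I-A_s)\xi_s$. Consequently,
$$\big(\mathbb E\|\Phi(G-u)\|^2\big)^{1/2}\le\sum_s16^{-s}\|\Phi(I-A_s)\|_{\mathrm{HS}}\le C\beta^{-3}\sqrt{\mathcal C(\Phi)}\,\sum_s2^{-s}.\qquad∎$$

### A.4 Selection for One Objective

The next bound uses offset symmetrisation [Liang et al., 2015]. It does not depend on the intercepts $g_i$, and this is what will give exact marginals.

**Lemma 6.** *Let $(g_i,\psi_i)$, $i\le N$, be independent copies of a square-integrable pair of a scalar and a Hilbert-space vector. Put $\ell_i(\theta)=g_i+\langle\theta,\psi_i\rangle$ and $\Psi=(\psi_i)_i$. For 1-Lipschitz $h:\mathbb R\to\mathbb R$, $\beta\in(0,1]$ and $a>0$,*
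$$\mathbb E\sup_\theta\Big\{\sum_i\big[h(\ell_i)-\mathbb Eh(\ell_i)-\beta|\ell_i|-\beta\,\mathbb E|\ell_i|\big]-a\|\theta\|^2\Big\}\le\frac{C\,\mathbb E\,\mathcal C(\Psi)}{a\beta^6}.$$

*Proof.* By Jensen's inequality, we may replace the inner expectations by an independent copy of the sample. Exchange each pair with its copy according to an independent uniform sign $\epsilon_i$, and split the supremum in two. The left side is then at most
$$2\,\mathbb E\sup_\theta\Big\{\sum_i\big[\epsilon_ih(\ell_i)-\beta|\ell_i|\big]-\tfrac a2\|\theta\|^2\Big\}.$$
Condition on the sample. We may replace $h$ by the identity, one index at a time. Indeed, for any function $R$,
$$\sup_{\theta,\theta'}\big[R(\theta)+R(\theta')+h(\ell_i(\theta))-h(\ell_i(\theta'))\big]\le\sup_{\theta,\theta'}\big[R(\theta)+R(\theta')+\ell_i(\theta)-\ell_i(\theta')\big],$$
by the Lipschitz property and the symmetry between $\theta$ and $\theta'$.

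Let $k=\sqrt{\pi/2}$ and realise $\epsilon_i$ as the sign of $G_i$, so that $\mathbb E[kG_i\mid\epsilon]=\epsilon_i$. By Jensen's inequality, we may replace $\epsilon_i$ by $kG_i$.

Take $u$ from Lemma 5 for the list $\Psi$ and the bound $\beta/k$. Then $\beta|\ell_i|\ge ku_i\ell_i$, so the supremum is at most
$$k\sum_i(G_i-u_i)g_i+\frac{k^2}{2a}\|\Psi(G-u)\|^2.$$
The first term has mean zero because $u$ is odd. Lemma 5 bounds the mean of the second. ∎

**Proposition 2.** *For every square-integrable Hilbert-valued $\phi$ and every $g\in L^2(Q)$, some selection rule satisfies*
$$\mathbb E\big[\|D(\phi)\|^2+D(g)\big]\le C_0\eta^{-6}\mathcal C_N(\phi),$$
*where $C_0$ is universal.*

*Proof.* For $w\in[0,1]^N$, define
$$D_w(f)=\sum_i\big[(1-w_i)f(X_i)+w_if(X_i')-Qf\big],\qquad H(w)=\|D_w(\phi)\|^2+D_w(g).$$
Take the minimiser of $H$ of least Euclidean norm. Round it by Lemma 3 with the vectors $\psi_i=\phi(X_i')-\phi(X_i)$, and select $X_i'$ when $z_i=1$. Rounding is unbiased, so it increases the expected objective by at most $\mathbb E\,\mathcal C(\Psi)$. By (3), this is at most $20\,\mathcal C_N(\phi)$. It remains to bound $\mathbb E\min H$.

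Write $\|x\|^2=\sup_\theta\{\langle\theta,x\rangle-\|\theta\|^2/4\}$ and $f_\theta=g+\langle\theta,\phi\rangle$. The resulting expression is affine in $w$ and concave in $\theta$, and the cube is compact. The minimax theorem gives
$$\min H=\sup_\theta\Big\{\sum_i\big[\min\{f_\theta(X_i),f_\theta(X_i')\}-Qf_\theta\big]-\tfrac14\|\theta\|^2\Big\}.$$
Let $\widetilde X_1,\dots,\widetilde X_N$ be a further independent sample from $Q$, and put $\delta(\theta)=\mathbb E|f_\theta(X_1)-f_\theta(\widetilde X_1)|$. Since $\min\{x,y\}=(x+y-|x-y|)/2$, the expression in braces equals $(T+T'+T'')/2$, where
$$T=\sum_i\big(f_\theta(X_i)-Qf_\theta\big)-\tfrac\eta4N\delta(\theta)-\tfrac16\|\theta\|^2,$$
$$T''=\tfrac\eta2N\delta(\theta)-\sum_i|f_\theta(X_i')-f_\theta(X_i)|-\tfrac16\|\theta\|^2,$$
and $T'$ is $T$ with $X_i'$ in place of $X_i$. The suprema of $T$ and $T'$ have the same law.

To bound $\mathbb E\sup T$, use Jensen's inequality to replace $Qf_\theta$ by $f_\theta(\widetilde X_i)$. The resulting expression is twice the one in Lemma 6, with
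$$\ell_i=f_\theta(X_i)-f_\theta(\widetilde X_i),\qquad h(x)=\tfrac x2+\tfrac\eta{16}|x|,\qquad \beta=\tfrac\eta{16},\qquad a=\tfrac1{12}.$$
For $T''$, take $\ell_i=f_\theta(X_i')-f_\theta(X_i)$, so that $\mathbb E|\ell_i|=\eta\delta(\theta)$. Then $T''$ is the expression in Lemma 6 with $h(x)=-\frac34|x|$, $\beta=\frac14$ and $a=\frac16$.

In both applications, (3) bounds the expected value of $\mathcal C$ by $20\,\mathcal C_N(\phi)$. Adding the three bounds proves the proposition. ∎

### A.5 Proofs of Theorem 2 and Theorem 1(a)

*Proof of Theorem 2.* Consider pairs $(\phi_t,V_t)$ of the following four kinds:

- $f-Qf$, for $f\in L^2(Q)$, with $V_t=2N\operatorname{Var}_Qf$;
- $\mathbf 1\{\Pi_j\le y\}$, with $V_t=CJ\log(e+NF_j(y)/J)$;
- $f\in\mathcal F$, with $V_t=e^2\sum_{r\in\mathbb D,\,r\le N}\Delta_r^2$, if this is finite;
- $\phi$, with $V_t=8\sum_{r=0}^Nd_r^2$.

For finitely many pairs and weights $\omega_t\ge0$, Lemma 2 and two levels of Lemma 1 give
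$$\mathcal C_N\Big(\bigoplus_t\sqrt{\omega_t}\,\phi_t\Big)\le25\sum_t\omega_tV_t.\tag{6}$$
Put $B=25C_0\eta^{-6}$. We seek a rule satisfying
$$\mathbb E\|D(\phi_t)\|^2\le BV_t\quad\text{for all }t,\qquad \mathbb ED(g)=0\quad\text{for all }g\in L^2(Q).\tag{7}$$

A rule is a measurable map from the candidate space to the probability simplex on $\{0,1\}^N$. Rules therefore form a convex weak-\* compact subset of a vector-valued $L^\infty$ space. Each expectation in (7) integrates the rule against an integrable function, so it is affine and weak-\* continuous. By compactness, it suffices to satisfy any finite collection of the constraints, say those for $t_1,\dots,t_p$ and $g_1,\dots,g_q$.

As the rule varies, the vectors
$$\Big(\big(\mathbb E\|D(\phi_{t_a})\|^2-BV_{t_a}\big)_{a\le p},\ \big(\mathbb ED(g_b)\big)_{b\le q}\Big)$$
form a compact convex set. Suppose this set misses the closed cone $(-\infty,0]^p\times\{0\}$. Strict separation gives weights $\omega_a\ge0$ and a linear combination $g$ of the $g_b$ such that every rule satisfies
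$$\sum_a\omega_a\,\mathbb E\|D(\phi_{t_a})\|^2+\mathbb ED(g)>B\sum_a\omega_aV_{t_a}.$$
This contradicts Proposition 2 and (6). Hence a rule satisfying (7) exists.

Permute the $N$ candidate pairs uniformly at random before applying this rule, and undo the permutation afterwards. The law of each $D(f)$ is unchanged, and the $Z_i$ now have a common law. That law is $Q$, because $\mathbb ED(g)=0$ for all $g$.

Bounds (i), (iii) and (iv) are contained in (7). Bound (ii) follows by combining the first two kinds of constraint with
$$\min\{x,\ J\log(e+x/J)\}\le2\Lambda(x),\qquad x\ge0.\qquad∎\tag{8}$$

*Proof of Theorem 1(a).* We have $|\widehat F_j^\alpha-F_j^\alpha|\le|\widehat F_j-F_j|/\alpha$. By continuity, $F_j(y)\le\alpha$ on the support of $F_j^\alpha$. Integrating Theorem 2(ii) with $\eta=1$ gives the result. ∎

### A.6 Lower Bounds

*Proof of Theorem 1(b).* Put $n=\alpha N$. Since $Q$ is atomless, there is a measurable $U:\mathcal X\to[0,1)$ with uniform law. We will choose bijections $T_j$ of $[0,1)$ that rearrange finitely many half-open intervals by translation, and set
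$$\Pi_j=\begin{cases}\frac\alpha2\,T_j(2U/\alpha),&U<\alpha/2,\\ U,&U\ge\alpha/2.\end{cases}$$
Each $\Pi_j$ is then uniform.

**Reduction to counts.** Fix any scenarios. Suppose first that more than $n$ of them have $U<\alpha/2$. Then $\widehat F_j^\alpha=1$ on $[\alpha/2,\alpha]$ for every $j$, so $\mathcal E\ge1/24$. This suffices because $\Lambda(n)/n^2\le1$.

Otherwise, truncation at $\alpha$ has no effect on $[0,\alpha/2)$. Define a signed measure on $[0,1)$ and its prefix functions by
$$\nu=\sum_{i:\,U(Z_i)<\alpha/2}\delta_{2U(Z_i)/\alpha}-\frac n2\,\mathrm{Leb},\qquad W_T(s)=\nu\{s':T(s')\le T(s)\}.$$
Each $T_j$ preserves Lebesgue measure, so
$$\mathcal E\ge\frac1{2n^2}\cdot\frac1J\sum_j\int_0^1W_{T_j}(s)^2\,ds.\tag{9}$$
If $1\le n<2$, take every $T_j$ to be the identity. Then $W_{T_j}(s)$ is an integer minus $ns/2$, so $|W_{T_j}(s)|\ge s/2$ on $[0,1/2]$. Since $\Lambda(n)\le2$, (9) proves the claim. Assume from now on that $n\ge2$.

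**The blocks.** Let $m$ be the largest power of two not exceeding $\min\{J/3,n/2\}$, and put $L=\lfloor\log_2(1+n/(2m))\rfloor\ge1$. Take a complete binary tree whose leaves have depth $L$.

Assign to each internal node $v$ intervals $B_{v,1},\dots,B_{v,m}$ of length $1/n$, all disjoint. Their total length is $m(2^L-1)/n\le1/2$. Divide the rest of $[0,1)$ into $2^L$ equal intervals, one for each leaf. Whatever the scenarios,
$$\nu(B_{v,a})\in\mathbb Z+\tfrac12.\tag{10}$$

**The orders.** For $A\subseteq\{1,\dots,m\}$, write $B_{v,A}=\bigcup_{a\in A}B_{v,a}$. Define three recursive orders of the blocks. At each internal node $v$, list the left subtree before the right subtree. Place the blocks of $B_{v,A}$ before both subtrees, between them, or after both. Call the resulting orders pre, in and post, respectively. In all three, the blocks with $a\notin A$ go at the very end. Each order defines a rearrangement $T$.

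Let $s$ lie in a leaf interval. Its three prefixes differ only in the sets $B_{v,A}$ attached to its ancestors. The pre prefix contains all these sets, and the post prefix contains none. The in prefix contains those for which $s$ lies in the right subtree of $v$. Hence
$$2W_{\mathrm{in}}(s)-W_{\mathrm{pre}}(s)-W_{\mathrm{post}}(s)=\sum_v\chi_v(s)\,\nu(B_{v,A}),$$
where $\chi_v$ is $+1$ on the leaf intervals of the right subtree of $v$, $-1$ on those of the left subtree, and zero elsewhere.

The functions $\chi_v$ are orthogonal, and $\int\chi_v^2\ge2^{-\operatorname{depth}(v)-1}$. Using $(2x-y-z)^2\le6(x^2+y^2+z^2)$, we obtain
$$\int_0^1\big(W_{\mathrm{pre}}^2+W_{\mathrm{in}}^2+W_{\mathrm{post}}^2\big)\ge\frac1{12}\sum_v2^{-\operatorname{depth}(v)}\,\nu(B_{v,A})^2.\tag{11}$$

**The sets.** Let $H$ be a Hadamard matrix of order $m$ whose first column consists of ones. Put $A_b=\{a:H_{ba}=1\}$. For $x\in(\mathbb Z+\frac12)^m$ with coordinate sum $\sigma$, we have $\sum_{a\in A_b}x_a=\frac12(H(x+\sigma e_1))_b$, where $e_1$ is the first coordinate vector. Therefore
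$$\sum_{b=1}^m\Big(\sum_{a\in A_b}x_a\Big)^2=\frac m4\|x+\sigma e_1\|^2\ge\frac{m^2}{32}.\tag{12}$$
For $m\ge2$, the inequality uses the last $m-1$ coordinates. For $m=1$, it follows from $x_1^2\ge1/4$.

Each level of the tree has total weight one in (11). By (10)–(12), the $3m$ orders obtained from $A_1,\dots,A_m$ thus satisfy $\sum_T\int W_T^2\ge Lm^2/384$. Use each of them at least $\lfloor J/(3m)\rfloor\ge J/(6m)$ times among $T_1,\dots,T_J$. Then (9) gives
$$\mathcal E\ge\frac{mL}{4608\,n^2}.$$
With $k=\min\{J,n\}$, we have $k/6\le m\le k/2$ and $L\ge\frac12\log_2(1+n/k)$. Thus $mL\ge\frac k{12}\log_2(1+n/k)\ge\Lambda(n)/12$, which completes the proof. ∎

*Proof of Proposition 1.* This is the volume argument of Lovász et al. [1986], in the Euclidean form of Larsen [2019]. Choose $A=(f_a(x_b))_{a,b\le r}$ with $|\det A|>\Delta^r$. A Euclidean ball of radius $t$ has volume at most $(2\pi et^2/r)^{r/2}$. The squared covering radius of the lattice $A\mathbb Z^r$ is therefore at least $r\Delta^2/(2\pi e)$.

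Choose $w\in[0,1)^r$ such that $Aw$ attains the covering radius. Let $Q$ put mass $w_b/N$ at $x_b$ and the remaining mass at $x_0$. Scenarios in its support have a count vector $z\in\mathbb Z^r$, and
$$\frac1r\sum_aD(f_a)^2=\frac1r\|A(z-w)\|^2\ge\frac{\Delta^2}{2\pi e}.$$
Taking expectations proves the claim. ∎

### A.7 Proof of Theorem 3

Fix a law $Q\le\kappa P$, and let $V$ be the optimal value in Step 2. For the analysis, mark each draw $X_i$ independently with probability $\kappa^{-1}(dQ/dP)(X_i)$. The number of marks is binomial with mean at least $4N$. By Chernoff's bound, it is below $2N$ with probability at most $e^{-N/2}$. On that event we use the bound $V\le N^2$, which always holds.

Given the marked indices, the marked paths are independent with law $Q$. When there are at least $2N$ of them, pair the first $2N$ and apply Proposition 2 with $\eta=1$ and $g=0$. The selected paths give a feasible vector in Step 2. Hence
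$$\mathbb EV\le2N^2\|Q\varphi-\mu\|^2+2C_0\,\mathcal C_N(\varphi)+N^2e^{-N/2}.\tag{13}$$

The measure $\omega$ is supported on pairs with $y\le v_j$. Lemma 2(a,b), Jensen's inequality and (8) give
$$\mathcal C_N(\varphi)\le C\Lambda\Big(\frac NJ\sum_jQ(\Pi_j\le v_j)\Big)\le C\Lambda(\bar\alpha M).$$
The same bounds, applied to the $M$ draws from $P$, show that the rounding in Lemma 3 adds at most $C\Lambda(\bar\alpha M)$ to the expected squared error. The last term in (13) is bounded by a constant, and $\Lambda(\bar\alpha M)\ge\log2$. Therefore
$$\mathbb E\Big\|\sum_iz_i\varphi(X_i)-N\mu\Big\|^2\le2N^2\|Q\varphi-\mu\|^2+C\Lambda(\bar\alpha M).$$
Truncation at $\alpha$ is 1-Lipschitz, so $(\alpha N)^2\mathcal E$ is at most the squared norm on the left. Divide by $(\alpha N)^2$ and take the infimum over $Q\le\kappa P$. ∎
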